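\documentclass[10pt]{amsart}
\usepackage[letterpaper,textwidth=6in,textheight=8.4in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sn}[1]{[\![#1]\!]}

\title[The step-size threshold on Weierstrass targets]{Acceptance without Stability: The Step-Size Threshold of Exact-Gradient Hamiltonian Monte Carlo on Weierstrass Targets}
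\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The potentials $U_N=V+\kappa\sum_{n\le N}a^n\phi(b^n\,\cdot)$ converge uniformly, while their forces grow like $(ab)^N$. We ask how large a step exact-gradient Hamiltonian Monte Carlo can take on these targets, and what its proposals converge to. For $L$ leapfrog steps of size $h$, in an explicit range beyond linear stability, acceptance is governed by the single number $h\sqrt L\,(ab)^N$. If it tends to zero, the acceptance rate tends to one, and the trajectory converges in probability to the flow of the limiting rough Hamiltonian. If it tends to infinity, the acceptance rate tends to zero. In between, the energy diffuses. For the cosine profile with $b\ge2.1$ and H\"older exponent above $4/5$, this gives the sharp threshold $h\asymp(ab)^{-2N}$ at fixed integration time. The threshold is exponentially larger than the linear stability limit and exponentially smaller than the scale at which a single kick becomes consistent. On products of such targets, with refinement preceding the limit of large dimension, the optimal acceptance rate is $0.234$ instead of $0.651$. The main tool is an estimate for exponential sums along deterministic leapfrog orbits that is uniform in the frequency.
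\end{abstract}

\maketitle

\section{Introduction}

The step size $h$ of Hamiltonian Monte Carlo (HMC) is usually understood through two properties of the leapfrog integrator. Linear stability asks that $h^2U''<4$, where $U$ is the potential. Within that range the energy error is of order $h^2$, which leads to the optimal acceptance rate $0.651$ for smooth product targets \cite{Beskos,BS}. Both properties presuppose that the integrator resolves the potential.

Deng and Yang \cite{DY} studied a hierarchy of targets for which resolution becomes ever more expensive. As a model of multiscale Bayesian inverse problems they took
\begin{equation}\label{eq:UN}
U_N(x)=V(x)+\kappa\sum_{n=0}^Na^n\phi(b^nx),\qquad 0<a<1<ab,
\end{equation}
with $\phi$ periodic. They showed that the targets converge, that the first exact-gradient half-kick has no limit at fixed $h$, and that its consistency across adjacent levels requires $h(ab)^N\to0$. They obtained convergent proposals by replacing the gradient with a difference quotient. Their analysis of the exact gradient stops at the first half-kick. We ask about the whole trajectory: \emph{what is the largest step at which it is still accepted, and does it then have a refinement limit, although the force has none?}

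Earlier work on rough targets concerns other regimes. Plech\'a\v c and Simpson \cite{PS} showed that fine oscillations degrade one-step Langevin proposals. Livingstone and Zanella \cite{LZ} studied the sensitivity of gradient-based samplers to a badly scaled coordinate. Vogrinc and Kendall \cite{VK} found anomalous dimension scalings for random-walk and Langevin proposals under fractional Brownian roughness. Closer to our mechanism, Kong and Tao \cite{KT} showed that an unresolved microscale makes gradient descent behave stochastically, and Chen, Fox and Guestrin \cite{CFG} observed that external gradient noise heats Hamiltonian dynamics.

The closest rigorous result comes from dynamical systems. For a single cosine, leapfrog is Chirikov's standard map \cite{Chirikov} with a parameter $K\asymp h^2\|U''\|_\infty$. Blumenthal, De Simoi and Zhang \cite{BDZ} proved a central limit theorem for a fixed periodic observable along $L=o(K^{1/4})$ iterates of this map, as $K\to\infty$. The hierarchy \eqref{eq:UN} presents a further difficulty. Measured in units of the finest wavelength, its frequencies accumulate at zero. Many of its modes are too fine for the integrator to resolve, too coarse to be randomized in one step, and too strong to be discarded.

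Our answer is that $L$ steps accumulate the unresolved force like a random walk, so that the relevant parameter is
$$
h\sqrt L\,(ab)^N .
$$
There are three main results. First, Theorem~\ref{thm:main} shows that, in the regime \eqref{eq:regime}, the acceptance rate tends to one, stays strictly between zero and one, or tends to zero, according as this parameter tends to zero, a positive number, or infinity. In the first case the proposal converges to the flow of the limiting Hamiltonian, whose potential may be nowhere differentiable. This holds for all $0<a<1<ab$ and every nonconstant trigonometric polynomial $\phi$. Second, when the H\"older exponent of the limit is large enough, Corollary~\ref{cor:fixedT} gives the sharp threshold $h\asymp(ab)^{-2N}$ at fixed integration time. Third, Corollary~\ref{cor:234} shows that the optimal acceptance rate on product targets then becomes the random-walk value $0.234$ of \cite{RGG}.

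The proof borrows three ideas: conditioning on unstable curves, as in Dolgopyat's standard pairs \cite{BDZ,DL}; the variation inequality of Lasota and Yorke \cite{LY}; and the combination of forward and backward martingales due to Lyons and Zheng \cite{LyZ}. The new ingredient is Proposition~\ref{prop:freq}, which uses the reversibility of leapfrog to control all the intermediate modes.

Section~\ref{sec:setting} introduces the limiting flow and the scaling regime. Section~\ref{sec:cancel} proves the cancellation estimates. Section~\ref{sec:energy} derives the energy law and the main theorem. Section~\ref{sec:tuning} treats tuning and states the limitations, and Section~\ref{sec:conclusion} concludes. The appendix proves a nondegeneracy property of the force.

\section{Weierstrass targets and the rescaled leapfrog map}
\label{sec:setting}

This section normalizes the force, constructs the motion in the limiting potential, and writes leapfrog in units of the finest wavelength.

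\subsection{The target family and the normalized force}

We work on $\R$. In \eqref{eq:UN}, let $\kappa\ne0$ and let $\phi$ be a nonconstant real trigonometric polynomial of period one. Let $V\in C^3(\R)$ be bounded below, with $V''$ and $V'''$ bounded and $\int(1+V^2)e^{-V}<\infty$. Gaussian baselines are included. Write $U=\lim U_N$. After adding a constant to $V$, we may assume that $U_N\ge0$ for all $N$. Set
$$
\Hcal_N(x,p)=U_N(x)+\tfrac12p^2,\qquad \Hcal(x,p)=U(x)+\tfrac12p^2 .
$$
The probability densities $\tpi_N\propto e^{-\Hcal_N}$ are uniformly bounded and converge in $L^1$ to $\tpi\propto e^{-\Hcal}$. The leapfrog orbit $z_j=(x_j,p_j)$ is given by
$$
p_{j+1/2}=p_j-\tfrac h2U_N'(x_j),\quad x_{j+1}=x_j+hp_{j+1/2},\quad p_{j+1}=p_{j+1/2}-\tfrac h2U_N'(x_{j+1}).
$$
Each step preserves Lebesgue measure, which we denote by $|\cdot|$. The stationary acceptance rate of the $L$-step proposal is
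\begin{equation}\label{eq:acc}
\bar\alpha_N=\int_{\R^2}\min\{\tpi_N(z_0),\tpi_N(z_L)\}\,dz_0 .
\end{equation}

Put
$$
\gamma=\frac{\log(ab)}{\log b}\in(0,1),\qquad \eps=b^{-N},\qquad F=(ab)^N=\eps^{-\gamma}.
$$
The series $U-V$ is H\"older continuous with exponent $1-\gamma$. For $\phi(t)=\cos2\pi t$ it is nowhere differentiable \cite{Hardy}. The force is $U_N'(x)=V'(x)+Fg_N(x/\eps)$, where
$$
g_N(y)=\kappa\sum_{k=0}^Nb^{-\gamma k}\phi'(b^{-k}y).
$$
The functions $g_N$ converge uniformly, with all derivatives, to a uniformly almost periodic function $g_\infty$ of mean zero. Let $s^2$ be the mean of $g_\infty^2$. Averages of such functions over long intervals converge to their means, uniformly in the position of the interval.

\begin{lemma}[Finite order of degeneracy]\label{lem:nu}
One has $s>0$, and there is an integer $\nu\ge1$ such that
\begin{equation}\label{eq:nu}
\inf_{y\in\R}\sum_{i=1}^{\nu+1}|g_\infty^{(i)}(y)|>0 .
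\end{equation}
For any such $\nu$ there are $t_0,C>0$ such that, for large $N$, every unit interval $I$, and $0<t\le t_0$,
$$
|I\cap\{|g_N'|\le t\}|\le Ct^{1/\nu},\qquad
\#\bigl(I\cap\{|g_N'|=t\}\bigr)\le C,\qquad
\int_{I\cap\{|g_N'|>t\}}\frac{|g_N''|}{|g_N'|^2}\le\frac Ct .
$$
If $\phi(t)=\cos2\pi t$, then $s^2=2\pi^2\kappa^2/(1-(ab)^{-2})$, and $\nu=1$ is admissible whenever $b\ge2.1$.
\end{lemma}

The proof is in Appendix~\ref{app:nu}. We fix such a $\nu$.

\subsection{The flow of the limiting Hamiltonian}

In one degree of freedom, energy conservation can stand in for the equation of motion. The device is classical; see \cite{Hauray} for its use with integrable forces. Let $z_0=(x_0,p_0)$ with $p_0\neq0$, put $e=\Hcal(z_0)$, and let $(x_-,x_+)$ be the component of $\{U<e\}$ containing $x_0$. Move from $x_0$ in the direction of $p_0$ with speed $\sqrt{2(e-U)}$, and reverse at once whenever an endpoint is reached. The speed is bounded, so this defines a position and a velocity for all $t\ge0$. We denote the pair by $\Theta_t(z_0)$.

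\begin{lemma}[Characterization of the rough flow]\label{lem:flow}
For almost every $z_0$ the following holds. If $X\in C^1[0,T]$ satisfies $(X_0,\dot X_0)=z_0$, $\Hcal(X_t,\dot X_t)=\Hcal(z_0)$ for all $t$, and $\dot X_t\ne0$ for almost every $t$, then $(X_t,\dot X_t)=\Theta_t(z_0)$.
\end{lemma}

\begin{proof}
Each local maximum value of $U$ is its maximum over an interval with rational endpoints, so there are countably many. For almost every $z_0$, therefore, $p_0\ne0$ and $e$ is not such a value. Then $X$ cannot pass beyond $x_\pm$, since that would give $U\le e=U(x_\pm)$ near $x_\pm$. On a maximal time interval spent in $(x_-,x_+)$, the velocity does not vanish, and $X$ is determined by $dt=|dx|/\sqrt{2(e-U)}$. Except for the first and last, each such interval is a full crossing, so there are finitely many. They abut, because $\dot X=0$ outside them.
\end{proof}

\subsection{The scaling regime}

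Let $h=h_N$ and $L=L_N$, and define
$$
K=\frac{h^2F}{\eps}=h^2(ab^2)^N,\qquad \sigma_N=s\,h\sqrt L\,(ab)^N .
$$
In Sections~\ref{sec:cancel} and~\ref{sec:energy} we assume that, as $N\to\infty$, possibly along a subsequence,
\begin{equation}\label{eq:regime}
L\to\infty,\qquad Lh\to T\in[0,\infty),\qquad L^\nu/K\to0,\qquad \sigma_N\to\sigma\in[0,\infty].
\end{equation}
In particular $h^2\|U_N''\|_\infty\asymp K\to\infty$ and $h/\eps\to\infty$. Thus linear stability fails, and a step at unit speed passes over many oscillations. All estimates are for large $N$, and constants $c,C$ do not depend on $N$.

Write $g=g_N$ and $y_j=x_j/\eps$, and set
$$
f(y)=g(y)+F^{-1}V'(\eps y),\qquad S(y)=2y-Kf(y).
$$
The leapfrog equations become
\begin{equation}\label{eq:rec}
y_1=\tfrac12S(y_0)+hp_0/\eps,\qquad y_{j+1}+y_{j-1}=S(y_j)\quad(j\ge1).
\end{equation}
To treat all values of $\sigma$ together, put $\bs=\max\{1,\sigma_N\}$ and $\beta=\min\{1,\sigma_N\}$. Then
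\begin{equation}\label{eq:scales}
hF=\frac{\beta\bs}{s\sqrt L},\qquad h\le\frac CL,\qquad \frac{\bs}F\to0 .
\end{equation}

\section{Cancellation of the unresolved force}
\label{sec:cancel}

The only randomness in a proposal is its initial state. We first reveal that state gradually, so that each new position is nearly uniform on a small cell. This produces martingales in both directions of time. Combining the two directions then controls oscillations of any wavelength.

\subsection{Conditional equidistribution}

For an integer $\ell\ge1$, call the intervals $[k\ell,(k+1)\ell)$ \emph{cells}. Let $Q_j$ be the cell containing $y_j$, let $\hat y_j$ be its left endpoint, and let $\langle G\rangle_j$ be the average of a function $G$ over $Q_j$. For $\Lambda\ge8$ define
$$
\Ccal=\{y:K|g'(y)|\le\Lambda\},\qquad E_j=\{z_0:y_0,\dots,y_{j-1}\notin\Ccal\},\qquad E_0=\R^2.
$$
Label each $y_i$ by the component of $Q_i\setminus\Ccal$ containing it, or as critical if $y_i\in\Ccal$. Let $\Fcal_j$ be generated by $p_0$, the cells $Q_0,\dots,Q_j$, and the labels of $y_0,\dots,y_{j-1}$. Then $E_j\in\Fcal_j$. The atoms of $\Fcal_0$ are bounded segments, and each splits into finitely many atoms of $\Fcal_j$. Conditional expectation means averaging over an atom with respect to $dx_0$. On $E_j$, let $\delta_j$ be the $L^1$ distance between the conditional density of $y_j$ given $\Fcal_j$ and the uniform density on $Q_j$.

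Since Lebesgue measure is infinite, we use weights. An \emph{envelope} is a sequence of $\Fcal_j$-measurable functions $0\le\varrho_j\le1$ with $\varrho_{j+1}\le2\varrho_j$ and $\sup_{j,N}\int\varrho_j\,dz_0<\infty$.

\begin{proposition}[Equidistribution on cells]\label{prop:equi}
One can choose $\ell=\ell_N\to\infty$, $\Lambda=\Lambda_N$, and $\eta=o(L^{-1/2})$, with $\ell/K\to0$ and $\eps\ell\to0$, so that:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $y_j$ varies by at most $\eta$ on each atom of $\Fcal_{j+1}$ contained in $E_{j+1}$;
\item for every envelope, uniformly in $j$,
$$
\int_{E_j}\varrho_j\delta_j\,dz_0\le C\eta,\qquad \int_{E_j\setminus E_{j+1}}\varrho_j\,dz_0=o(1/L).
$$
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\ell$ first, and write $\var$ for total variation on $\R$. We show by induction that each atom of $\Fcal_j$ in $E_j$ is smoothly parametrized by $y=y_j$, ranging over an interval $I\subset Q_j$, and that for $j\ge1$
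$$
y_{j-1}=u(y),\qquad |u'|\le1,\qquad \int_I|u''|\le1 .
$$
For $j=0$ take $I=Q_0$ and $u=0$. On the atom, $y_{j+1}=\Gamma(y)$, where by \eqref{eq:rec}
$$
\Gamma'=-Kg'+v,\qquad v=2-h^2V''(\eps y)-u',\qquad |v|\le4,\qquad \int_I|v'|\le2 .
$$
For $j=0$ the derivative has an extra factor $\frac12$. Let $8\le t\le t_0K$ and $I_t=I\cap\{K|g'|>t\}$. On $I_t$ we have $|\Gamma'|\ge K|g'|/4>t/4$. Lemma~\ref{lem:nu} bounds the number of components $J$ of $I_t$ and the integral of $|\Gamma''|/|\Gamma'|^2$ over them. It gives
\begin{equation}\label{eq:var}
\sum_J\var\bigl(\mathbf 1_J/|\Gamma'|\bigr)\le\frac{C_\ell}t,\qquad |I\setminus I_t|\le C_\ell\Bigl(\frac tK\Bigr)^{1/\nu}.
\end{equation}
The next atoms in $E_{j+1}$ are the intervals $J\cap\Gamma^{-1}(Q)$, with $J$ a component of $I_\Lambda$ and $Q$ a cell. The next function $u$ is the inverse of $\Gamma|_J$. By \eqref{eq:var}, the induction closes if $\Lambda$ is a large constant depending on $\ell$.

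Let $\rho$ be the conditional density of $y_j$, extended by zero, and put $Z_j=\var\rho\ge\sup\rho$. The image of $\rho\mathbf 1_J$ under $\Gamma$ has density $\rho_J=(\rho/|\Gamma'|)\circ(\Gamma|_J)^{-1}$ on $\Gamma(J)$. Summing over the components of $I_t$ gives
\begin{equation}\label{eq:push}
\sum_J\var\rho_J\le C_\ell Z_j/t .
\end{equation}
Cutting into cells gives $\sum_Q\var(\rho_J\mathbf 1_Q)\le3\var\rho_J+2\int\rho_J$. Take $t=\Lambda$ and enlarge $\Lambda$. Then
$$
\E[\mathbf 1_{E_{j+1}}Z_{j+1}\mid\Fcal_j]\le\tfrac14Z_j+2\quad\text{on }E_j .
$$
Since $Z_0\le2$ and $\varrho_{j+1}\le2\varrho_j$, it follows that $\int_{E_j}\varrho_jZ_j\le8\sup_i\int\varrho_i$ for all $j$. By \eqref{eq:var}, the conditional probability that $y_j\in\Ccal$ is at most $C_\ell Z_jK^{-1/\nu}$.

Now take $t=K^{1/(\nu+1)}$, so that $|I\setminus I_t|\le C_\ell/t$. The $L^1$ distance from a function $q$ to its cell averages is at most $\min\{2\|q\|_1,\ell\var q\}$. Apply the first bound to the images of $\rho\mathbf 1_{I_\Lambda\setminus I_t}$. Apply the second, with \eqref{eq:push}, to the images of $\rho\mathbf 1_{I_t}$. This gives
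$$
\E[\mathbf 1_{E_{j+1}}\delta_{j+1}\mid\Fcal_j]\le C_\ell Z_j/t,
$$
while $\delta_0=0$. Moreover $\int|\Gamma'|\le\ell$ over each new atom, so its length is at most $|I\setminus I_t|+4\ell/t\le C_\ell/t$.

By \eqref{eq:regime}, $K^{-1/\nu}=o(1/L)$ and $K^{-1/(\nu+1)}=o(L^{-1/2})$. It remains to let $\ell_N\to\infty$ slowly enough.
\end{proof}

We keep these choices from now on. The rounded states
$$
\hat z_0=(\eps\hat y_0,p_0),\qquad \hat z_j=(\hat x_j,\hat p_j)=\bigl(\eps\hat y_j,\ \eps(\hat y_j-\hat y_{j-1})/h\bigr)\quad(j\ge1)
$$
are $\Fcal_j$-measurable. Since $\eps\ell/h=hF\ell/K$,
\begin{equation}\label{eq:round}
p_j=\hat p_j-\tfrac12hF\bigl(f(y_j)+O(\ell/K)\bigr)\qquad(j\ge1).
\end{equation}
Put $\zeta_j=z_j/\bs$ and $\hat\zeta_j=\hat z_j/\bs$, with momentum components $q_j$ and $\hat q_j$. From \eqref{eq:scales} and $|U_N'(x)|\le C(F+|x|)$ we obtain, on all of $\R^2$,
\begin{equation}\label{eq:slow}
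|\zeta_{j+1}-\zeta_j|+|\hat\zeta_j-\zeta_j|\le CL^{-1/2}(1+|\zeta_j|).
\end{equation}

\subsection{Forward and backward innovations}

Fix $r>0$ and let
$$
\Acal=\begin{cases}
E_{L+1}\cap\{|z_0|\le r\},&\sigma<\infty,\\
E_{L+1}\cap\{|z_0|\le r,\ |z_L|\le r\},&\sigma=\infty .
\end{cases}
$$
Proposition~\ref{prop:equi}, with the constant envelope $\varrho_*=\mathbf 1\{|\hat z_0|\le r+1\}$, shows that
\begin{equation}\label{eq:loss}
\bigl|\{|z_0|\le r\}\setminus E_{L+1}\bigr|\to0 .
\end{equation}
Fix also a compactly supported Lipschitz function $\psi$ on $\R^2$. Constants may depend on $r$ and $\psi$. For a sequence of functions $Y_j$ of $z_0$, define the seminorm
$$
\sn{Y_j}=\frac1{\sqrt L}\int_\Acal\max_{n\le L}\Bigl|\sum_{1\le j<n}\psi(\zeta_j)Y_j\Bigr|\,dz_0 .
$$
By \eqref{eq:slow}, $\psi(\zeta_j)$ differs from both $\psi(\zeta_{j+1})$ and $\psi(\hat\zeta_j)$ by at most $CL^{-1/2}$. Summation by parts gives
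\begin{equation}\label{eq:abel}
\sn{Y_{j+1}-Y_j}\le C\sup_j\|Y_j\|_\infty .
\end{equation}
Call a cell \emph{active} if it contains a point $y$ with $\psi(\eps y/\bs,\cdot)\not\equiv0$. Only terms with $Q_j$ active contribute to the seminorm. By \eqref{eq:scales}, $f-g\to0$ uniformly on active cells.

\begin{definition}[Innovations]
Let $D_j=\mathsf d_{Q_j}(y_{j-1},y_j,y_{j+1})$. Suppose that, for each active cell $Q$, the function $\mathsf d_Q$ is bounded by $A$ on $\{(x,y,x'):y\in Q,\ x+x'=S(y)\}$ and is $A$-Lipschitz there for the Euclidean distance of $\R^3$. We call $D$ a forward, respectively backward, innovation of size $A$ if for all active $Q$ and all $x\in\R$
$$
\int_Q\mathsf d_Q(x,y,S(y)-x)\,dy=0,\quad\text{respectively}\quad\int_Q\mathsf d_Q(S(y)-x,y,x)\,dy=0 .
$$
\end{definition}

\begin{lemma}[Square-root cancellation]\label{lem:innov}
A forward or backward innovation of size $A$ satisfies $\sn{D_j}\le CA$.
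\end{lemma}

\begin{proof}
Set $\mathsf d_Q=0$ on inactive cells, and consider the forward case. If $\sigma<\infty$, put $w_j=\psi(\hat\zeta_j)$ and $\varrho_j=(1+|\hat\zeta_j|)^{-3}$. This is an envelope, by \eqref{eq:slow} and area preservation. If $\sigma=\infty$, put $w_j=\psi(\hat\zeta_j)\varrho_*$ and $\varrho_j=\varrho_*$. In both cases $w_j$ is $\Fcal_j$-measurable and $|w_j|\le C\varrho_j$. Replacing $\psi(\zeta_j)$ by $w_j$ changes the seminorm by at most $CA$. Define
$$
D_j^\circ=\mathbf 1_{E_j}\bigl(\E[D_j\mid\Fcal_{j+2}]-\E[D_j\mid\Fcal_j]\bigr).
$$
On $E_{j+2}$, Proposition~\ref{prop:equi}(i) gives $|D_j-\E[D_j\mid\Fcal_{j+2}]|\le CA\eta$. On an atom of $\Fcal_j$ in $E_j$, freeze $y_{j-1}$ and replace the law of $y_j$ by the uniform one. This gives $|\E[D_j\mid\Fcal_j]|\le CA(\eta+\delta_j)$. By Proposition~\ref{prop:equi}(ii), replacing $D_j$ by $D_j^\circ$ therefore costs at most $CA\eta\sqrt L$.

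The terms $w_jD_j^\circ$ with even $j$ are martingale differences, and so are those with odd $j$. Apply Doob's inequality on each atom of $\Fcal_0$ and integrate:
$$
\int_{\R^2}\max_{n\le L}\Bigl|\sum_{1\le j<n}w_jD_j^\circ\Bigr|^2dz_0\le CA^2\sum_{j<L}\int\varrho_j\,dz_0\le CA^2L .
$$
The Cauchy--Schwarz inequality completes the forward case.

We used three properties of $\Acal$: it has bounded area, it lies in $E_{L+1}$, and it lies in $\{|z_0|\le r\}$ if $\sigma=\infty$. Its image under the area-preserving involution $z_0\mapsto(x_L,-p_L)$ has the same properties. This involution replaces $(x_j,p_j)$ by $(x_{L-j},-p_{L-j})$, so it turns backward innovations into forward ones, with weight $\psi(x,-p)$. An initial partial sum is a difference of two terminal partial sums, and the backward case follows.
\end{proof}

\subsection{An estimate uniform in the frequency}

One kick displaces $y$ by about $K$. A mode of frequency $|\omega|\ll1/K$ is therefore not randomized in one step, and it is far from being an innovation. It can nevertheless be assembled from innovations of both kinds and telescoping terms.

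\begin{proposition}[Exponential sums along leapfrog orbits]\label{prop:freq}
Uniformly for $0<|\omega|\le1$,
$$
\sn{e^{i\omega y_j}}\le C\bigl(1+|\omega K|^{-1/2}\bigr).
$$
\end{proposition}

\begin{proof}
Let $0<|\xi|\le2$, $\vartheta=\min\{1,|\xi|K\}$, and $\mu_j=\langle e^{i\xi S}\rangle_j$. By Lemma~\ref{lem:nu}, every unit interval contains an interval of length $c$ on which $|g'|\ge c$. There $cK\le|S'|\le CK$. So $\xi S$ maps this interval, with bounded distortion, onto one of length comparable to $|\xi|K$. Hence the integral of $|e^{i\xi S}-z|^2$ over it is at least $c\vartheta^2$, for every $z\in\mathbb C$. Averaging over the unit intervals of a cell gives
$$
1-|\mu_j|^2=\bigl\langle|e^{i\xi S}-\mu_j|^2\bigr\rangle_j\ge c\vartheta^2 .
$$
By \eqref{eq:rec},
\begin{align*}
D_j^+&:=e^{i\xi y_{j+1}}-\mu_je^{-i\xi y_{j-1}}=e^{-i\xi y_{j-1}}\bigl(e^{i\xi S(y_j)}-\mu_j\bigr),\\
D_j^-&:=e^{-i\xi y_{j-1}}-\bar\mu_je^{i\xi y_{j+1}}=e^{i\xi y_{j+1}}\bigl(e^{-i\xi S(y_j)}-\bar\mu_j\bigr).
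\end{align*}
These are a forward and a backward innovation of size $C\vartheta$, because $S$ oscillates by at most $CK$ on an active cell and $|\xi|\le2\vartheta$. They satisfy
$$
D_j^-+\bar\mu_jD_j^+=(1-|\mu_j|^2)\,e^{-i\xi y_{j-1}} .
$$
An innovation remains one when multiplied by a bounded function of $Q_j$. Thus, for every function $\chi$ on cells, Lemma~\ref{lem:innov} gives
\begin{equation}\label{eq:twosided}
\sn{\chi(Q_j)e^{-i\xi y_{j-1}}}\le\frac C\vartheta\sup_{Q\text{ active}}|\chi(Q)| .
\end{equation}

Next we follow the mode along $k$ steps of free flight. Put
$$
e_j^{(k)}=\exp\bigl(i\omega[y_j+k(y_j-y_{j-1})]\bigr),\qquad 0\le k\le k_*=\lceil|\omega K|^{-1/2}\rceil .
$$
For $1\le k\le k_*$ let $\xi=k\omega$, so that $|\xi|\le2$. By \eqref{eq:rec},
$$
e_j^{(k)}=e^{-i\xi y_{j-1}}G_1(y_j),\qquad e_{j+1}^{(k-1)}-e_j^{(k)}=e^{-i\xi y_{j-1}}G_2(y_j),
$$
where $G_1(y)=e^{i(\xi+\omega)y}$ and $G_2=G_1\,(e^{-i\xi Kf}-1)$. Both left sides are bounded and Lipschitz in $(y_{j-1},y_j,y_{j+1})$, with absolute constants. Subtracting $e^{-i\xi y_{j-1}}\langle G_1\rangle_j$ and $e^{-i\xi y_{j-1}}\langle G_2\rangle_j$, respectively, leaves forward innovations of size $C$. On active cells $|G_1|=1$ and $|G_2|\le C\vartheta$. Lemma~\ref{lem:innov} and \eqref{eq:twosided} now give
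$$
\sn{e_j^{(k)}}\le\frac C{\min\{1,k|\omega|K\}},\qquad \sn{e_{j+1}^{(k-1)}-e_j^{(k)}}\le C .
$$
By \eqref{eq:abel}, the second bound implies $\sn{e_j^{(k-1)}}\le\sn{e_j^{(k)}}+C$. Therefore
$$
\sn{e_j^{(0)}}\le Ck_*+\frac C{\min\{1,k_*|\omega|K\}}\le C\bigl(1+|\omega K|^{-1/2}\bigr).\qedhere
$$
\end{proof}

\section{Energy diffusion and the acceptance threshold}
\label{sec:energy}

We now split the hierarchy at one wavelength. Leapfrog integrates the coarser modes accurately, and Proposition~\ref{prop:freq} reduces the finer ones to a martingale. The three acceptance regimes follow from the resulting energy law.

\subsection{The discrete energy law}

We write $o_\Acal(1)$ for a quantity whose largest absolute value over the stated range of $n$ exceeds any fixed positive number only on a subset of $\Acal$ of area $o(1)$.

\begin{proposition}[Martingale form of the energy error]\label{prop:energy}
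There are $\Fcal_{j+1}$-measurable functions $\Delta B_j$, with $\E[\Delta B_j\mid\Fcal_j]=0$ and $|\Delta B_j|\le CL^{-1/2}$, such that the following holds for every $r$. Put $M_n=\beta\sum_{j<n}\hat q_j\Delta B_j$. Then, for $n\le L$,
\begin{align}
\sum_{j<n}(\Delta B_j)^2&=\frac nL+o_\Acal(1),\label{eq:qv}\\
\frac{\Hcal_N(z_n)-\Hcal_N(z_0)}{\bs^2}&=M_n+\frac{\beta^2n}{2L}+o_\Acal(1).\label{eq:energy}
\end{align}
Moreover, $\limsup_N|\Acal\cap\{\max_{n\le L}|\hat\zeta_n|>R\}|\to0$ as $R\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the splitting.} Put
$$
\theta=\beta^2/L,\qquad m=L^{3/5}\beta^{-4/5}\in[1,1/\theta],\qquad \lambda=\eps Km=h^2Fm .
$$
Let $U^\hi$ be the sum of those terms $\kappa a^n\phi(b^nx)$ of $U_N$ for which $b^{-n}<\lambda$. Then $(U^\hi)'(\eps y)=Fg^\hi(y)$, where $g^\hi$ consists of the terms of $g_N$ with $b^k<Km$. In particular $g^\hi\to g_\infty$ uniformly. Also $\|U^\hi\|_\infty/\bs^2\to0$. This is clear if $\sigma=\infty$, and otherwise it follows from $\lambda\le ChL^{1/10}\to0$.

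By \eqref{eq:scales}, $hF\ge c\beta L^{-1/2}$ and $F\ge c\beta L^{1/2}$. Hence
$$
K^\gamma=(hF)^{2\gamma}F^{1-\gamma}\ge c\beta^{1+\gamma}L^{(1-3\gamma)/2}.
$$
We also have $K^\gamma\ge L^\gamma$. The geometric mean of these bounds with weights $3/5$ and $2/5$ gives $K^\gamma\ge c\beta^{(3+3\gamma)/5}L^{(3-5\gamma)/10}$. Since $\beta m^{1/2-\gamma}=\beta^{(3+4\gamma)/5}L^{(3-6\gamma)/10}$ and $\beta L^{-\gamma}\le\theta^{\gamma/10}$,
\begin{equation}\label{eq:gain}
\beta K^{-\gamma}\max\{1,m^{1/2-\gamma}\}\le C\theta^{\gamma/10}.
\end{equation}

Fix $R>r+1$. Let $\tau$ be the first $j$ with $|\hat\zeta_j|>R$, capped at $L$. By \eqref{eq:slow}, $|\zeta_j|\le2R$ on $\Acal$ for $j\le\tau$. Choose $\psi$ with $\psi(x,p)=p$ on the ball of radius $2R$. Steps 2--4 prove \eqref{eq:energy} for $n\le\tau$.

\emph{Step 2: coarse modes.} The leapfrog equations give the identity
\begin{equation}\label{eq:trap}
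\frac{p_n^2-p_0^2}2=-\sum_{j<n}(x_{j+1}-x_j)\frac{U_N'(x_j)+U_N'(x_{j+1})}2+\frac{h^2}8\bigl[U_N'(x_n)^2-U_N'(x_0)^2\bigr].
\end{equation}
The last term is $O(\bs^2/L)$. The sum is a trapezoidal rule with steps at most $Ch\bs$. Its error for $V$ is $O(Lh^2\bs^2)=o(\bs^2)$. The third derivative of $U_N-V-U^\hi$ is $O(\lambda^{-2-\gamma})$. The error for this part, divided by $\bs^2$, is therefore at most a constant times
$$
Lh^3\bs\lambda^{-2-\gamma}=sL^{3/2}\beta^{-1}K^{-\gamma}m^{-2-\gamma}=s\beta K^{-\gamma}m^{1/2-\gamma},
$$
which tends to zero by \eqref{eq:gain}. For $U^\hi$ we regroup the sum using $x_{j+1}-x_{j-1}=2hp_j$. The two end terms are $O(\bs^2L^{-1/2})$. Thus
\begin{equation}\label{eq:work}
\frac{\Hcal_N(z_n)-\Hcal_N(z_0)}{\bs^2}=-\frac\beta{s\sqrt L}\sum_{1\le j<n}q_j\,g^\hi(y_j)+o(1).
\end{equation}

\emph{Step 3: cell averages of the fine modes.} The $k$th term of $g^\hi$ is a sum of a bounded number of exponentials $e^{i\omega y}$, with $|\omega|\ge2\pi b^{-k}$ and coefficients $O(b^{-\gamma k})$. For each one, choose $\omega'\equiv\omega$ modulo $2\pi/\ell$ with $|\omega'|\le\min\{|\omega|,\pi/\ell\}$. Direct integration gives
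$$
\langle e^{i\omega y}\rangle_j=\frac{\omega'}\omega\langle e^{i\omega'y}\rangle_j .
$$
This vanishes if $\omega'=0$. Otherwise we apply Proposition~\ref{prop:freq} to $\omega'$, noting that $e^{i\omega'y_j}-\langle e^{i\omega'y}\rangle_j$ is a forward innovation of size $C$. We obtain
$$
\beta\,\sn{\langle g^\hi\rangle_j}\le C\beta\sum_{k\ge0,\ b^k<Km}b^{-\gamma k}\Bigl[\min\{1,b^k/\ell\}+(b^k/K)^{1/2}\Bigr].
$$
By dominated convergence, the contribution of the first term in brackets tends to zero, as does that of the second for $b^k\le K$. The remaining $O(1+\log m)$ terms contribute at most $C(1+\log\theta^{-1})\theta^{\gamma/10}\to0$, by \eqref{eq:gain}. Up to $o_\Acal(1)$, we may therefore replace $g^\hi(y_j)$ in \eqref{eq:work} by
$$
D_j=g^\hi(y_j)-\langle g^\hi\rangle_j .
$$

\emph{Step 4: the martingale.} Define
$$
\Delta B_j=-\frac{\mathbf 1_{E_j}}{s\sqrt L}\bigl(\E[D_j\mid\Fcal_{j+1}]-\E[D_j\mid\Fcal_j]\bigr).
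$$
On $E_{j+1}$ we have $|s\sqrt L\,\Delta B_j+D_j|\le C(\eta+\delta_j)$. Proposition~\ref{prop:equi}, with the envelope $\varrho_*$, gives
\begin{equation}\label{eq:DB}
\sum_{j<L}\Bigl|\Delta B_j+\frac{D_j}{s\sqrt L}\Bigr|=o_\Acal(1).
\end{equation}
Since $\ell\to\infty$, we have $\langle g^\hi\rangle_j\to0$ and $\langle(g^\hi)^2\rangle_j\to s^2$ uniformly. Hence, on $E_j$,
$$
L\,\E[(\Delta B_j)^2\mid\Fcal_j]=1+o(1)+O\bigl(\delta_j+\E[1-\mathbf 1_{E_{j+1}}\mid\Fcal_j]\bigr).
$$
The sum of the $(\Delta B_j)^2$ differs from the sum of their conditional means by a martingale of variance $O(1/L)$. With Proposition~\ref{prop:equi}(ii), this proves \eqref{eq:qv}.

On active cells $f(y_j)=D_j+o(1)$. Equation \eqref{eq:round} therefore gives
$$
q_j=\hat q_j-\frac\beta{2s\sqrt L}\bigl(D_j+o(1)\bigr).
$$
By \eqref{eq:DB}, the right side of \eqref{eq:work} equals $M_n+\frac12\beta^2\sum_{j<n}(\Delta B_j)^2+o_\Acal(1)$. This is \eqref{eq:energy} for $n\le\tau$.

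\emph{Step 5: removal of the stopping time.} Let $C_0=2+\sup_{N,|z|\le r}\Hcal_N(z)$. Let $\tau'$ be the first $n$ with $\hat q_n^2>2(C_0+M_n)$, capped at $L$. For $n<\tau'$ we have $|M_{n+1}-M_n|^2\le C(C_0+M_n)/L$. Hence $1+C_0+M_{n\wedge\tau'}$ is a nonnegative martingale. On each atom of $\Fcal_0$, it ever exceeds a level $u$ with probability at most $(1+C_0)/u$. If it does not, then $|\hat q_n|\le\sqrt{2u}$ for $n<\tau'$.

Take $u=cR^2$, with $c$ small and independent of $R$, and let $R$ be large. Using $\hat x_n-\hat x_{n-1}=h\hat p_n$, the bound $Lh\le C$, and \eqref{eq:slow}, we get $|\hat\zeta_n|\le R$ for all $n\le\tau'$, outside a subset of $\Acal$ of area $O(R^{-2})$. On the remaining set \eqref{eq:energy} applies at $n=\tau'$. Since $U_N\ge0$, it gives
$$
\tfrac12\hat q_{\tau'}^2\le C_0-\tfrac32+M_{\tau'}+o_\Acal(1).
$$
So $\tau'=L$ outside a further set of area $o(1)$. Letting $R\to\infty$ proves the remaining assertions.
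\end{proof}

\subsection{The three acceptance regimes}

\begin{theorem}[Acceptance threshold and refinement limit]\label{thm:main}
Assume \eqref{eq:regime}, so that $s\,h\sqrt L\,(ab)^N\to\sigma$. Let $z_0\sim\tpi_N$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item If $\sigma=0$, then $\bar\alpha_N\to1$ and
$$
\max_{n\le L}|z_n-\Theta_{nh}(z_0)|\longrightarrow0\quad\text{in probability}.
$$
The maps $\Theta_t$, $0\le t\le T$, preserve $\tpi$.
\item If $0<\sigma<\infty$, the paths $(z_{\lfloor Lt\rfloor})_{0\le t\le1}$ are tight in the Skorokhod space. Every limit point $(X,P)$ is continuous and satisfies
\begin{equation}\label{eq:sde}
dX_t=TP_t\,dt,\qquad d\Hcal(X_t,P_t)=\sigma P_t\,dB_t+\tfrac12\sigma^2\,dt
\end{equation}
for a Brownian motion $B$. One has $0<\liminf\bar\alpha_N\le\limsup\bar\alpha_N<1$. If $T=0$, then
$$
\bar\alpha_N\longrightarrow\frac2\pi\arctan\frac2\sigma .
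$$
\item If $\sigma=\infty$, then $\bar\alpha_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $\sigma<\infty$. Since $\eps\ell\to0$, the density $\E[\tpi\mid\Fcal_0]$ is within $o(1)$ of both $\tpi$ and $\tpi_N$ in $L^1$. Use it as the law of $z_0$; conditional expectations are unchanged. By \eqref{eq:loss}, and because $r$ is arbitrary, the errors in Proposition~\ref{prop:energy} tend to zero in probability, and $\max_n|z_n|$ is tight. In particular, uniformly in $n\le L$,
\begin{equation}\label{eq:unscaled}
\Hcal_N(z_n)-\Hcal_N(z_0)-\sigma_N\sum_{j<n}\hat p_j\Delta B_j-\frac{\sigma_N^2n}{2L}\longrightarrow0\quad\text{in probability}.
\end{equation}

Put $B^N_t=\sum_{j<\lfloor Lt\rfloor}\Delta B_j$. Martingales with $L$ increments of size $O(L^{-1/2})$ are tight and have continuous limit points. This applies to $B^N$ and, by stopping and \eqref{eq:unscaled}, to the energy. The positions have the same property, since their increments are $hp_{n+1/2}$. So does $|p_n|=[2\Hcal_N(z_n)-2U_N(x_n)]^{1/2}$, because $U_N\to U$ uniformly. Finally, the increments of $p_n$ tend to zero, so its sign changes only where $|p_n|$ is small. Hence $(z_{\lfloor Lt\rfloor},B^N_t)$ is tight, with continuous limit points $(X,P,B)$.

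The adapted processes $\hat z_{\lfloor Lt\rfloor}$ have the same limits. By \eqref{eq:qv} and L\'evy's characterization, $B$ is a Brownian motion in the filtration of $(X,P,B)$. If adapted integrands converge in law jointly with $L^2$-bounded martingale integrators, then the stochastic integrals converge jointly with them \cite[Theorem~2.2]{KP}. Thus \eqref{eq:unscaled} yields \eqref{eq:sde}, also when $\sigma=0$.

(i) Equation \eqref{eq:unscaled} gives $\bar\alpha_N\to1$. By area preservation, the density of $z_n$ is bounded uniformly in $n$ and $N$. The same then holds for $(X_t,P_t)$, so almost surely $P_t\ne0$ for almost every $t$. If $T>0$, Lemma~\ref{lem:flow} shows that $(X_t,P_t)=\Theta_{Tt}(X_0,P_0)$. If $T=0$, the path is constant, by \eqref{eq:sde} and continuity. We may take $z_0$ to have the fixed law $\tpi$. The path converges in law, jointly with $z_0$, to a measurable function of $z_0$, and therefore converges in probability. Lastly, $\tpi_N(z_n)/\tpi_N(z_0)\to1$ in probability, and numerator and denominator are both probability densities in $z_0$. Their $L^1$ distance thus tends to zero. So the law of $z_n$ tends to $\tpi$, which gives the invariance.

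(ii) We have $P^2\le2\Hcal$ and $\int\Hcal^2\,\tpi<\infty$. It\^o's formula for $\Hcal^2$ and Gronwall's inequality give
\begin{equation}\label{eq:moment}
\sup_{t\le1}\E P_t^4\le C,
\end{equation}
uniformly for bounded $\sigma$. The limiting energy error $\Delta=\sigma\int_0^1P\,dB+\sigma^2/2$ is thus finite and has positive mean. Hence $0<\E[1\wedge e^{-\Delta}]<1$ for every limit point, which gives the bounds on $\bar\alpha_N$.

If $T=0$, then $X$ is constant and $d(P^2)=2\sigma P\,dB+\sigma^2dt$. Up to scaling, this is the squared Bessel equation of dimension one, whose solution is unique in law. So $(P_0^2,P_1^2)$ has the law of $(\xi_0^2,(\xi_0+\sigma\xi_1)^2)$, with $\xi_0,\xi_1$ independent standard normal variables. The acceptance rate is then that of random-walk Metropolis on a standard normal target. By symmetry of that proposal it equals
$$
2\,\mathbb P\bigl(|\xi_0+\sigma\xi_1|<|\xi_0|\bigr)=2\,\mathbb P\bigl(\xi_1(2\xi_0+\sigma\xi_1)<0\bigr)=\frac2\pi\arctan\frac2\sigma .
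$$

(iii) By \eqref{eq:acc}, \eqref{eq:loss}, and area preservation,
$$
\bar\alpha_N\le2\int_{|z|>r}\tpi_N+C|\Acal|+o(1).
$$
It suffices to prove that $|\Acal|\to0$ for each $r$. Now $\beta=1$, and on $\Acal$ both $\Hcal_N(z_0)/\bs^2$ and $\Hcal_N(z_L)/\bs^2$ tend to zero. By Proposition~\ref{prop:energy}, there are positive numbers $\epsilon_N\to0$ such that $Y_n=\epsilon_N+M_n+n/(2L)$ satisfies
\begin{equation}\label{eq:return}
\hat q_n^2\le2Y_n\quad(n\le L),\qquad Y_L\le2\epsilon_N
\end{equation}
on $\Acal$, outside a set of area $o(1)$.

Let $\Omega_n=\{\hat q_j^2\le2Y_j\text{ for all }j<n\}$. Then $\Omega_{n+1}\in\Fcal_n$, and on it $|M_{n+1}-M_n|^2\le2C_1Y_n/L$ for a constant $C_1$. For $u>0$, Hoeffding's lemma gives
$$
\E\bigl[\mathbf 1_{\Omega_{n+1}}e^{-uY_{n+1}}\mid\Fcal_n\bigr]\le\mathbf 1_{\Omega_n}\,e^{-u/(2L)}\,e^{-(u-C_1u^2/L)Y_n}.
$$
Iterate this with $u_L=u$ and $u_{n-1}=u_n-C_1u_n^2/L$. This recursion is Euler's scheme for $\dot v=-C_1v^2$. So the $u_n$ are positive for large $L$, and $L^{-1}\sum_{n=1}^Lu_n\to C_1^{-1}\log(1+C_1u)$. Integrating over $\{|\hat z_0|\le r+1\}$ and using \eqref{eq:return}, we obtain
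$$
\limsup_N|\Acal|\le C(1+C_1u)^{-1/(2C_1)} .
$$
Let $u\to\infty$.
\end{proof}

All three regimes occur for every $a$ and $b$. Indeed, $K=\sigma_N^2/(s^2La^N)$ and $Lh=\sigma_N\sqrt L/(sF)$. So \eqref{eq:regime} holds with $T=0$ whenever $L\to\infty$, $\sigma_N\to\sigma$, and $L$, $\sigma_N$, and $1/\sigma_N$ grow at most at a small enough exponential rate. For such trajectories, the half-kick condition $h(ab)^N\to0$ of \cite{DY} misses the true condition by the factor $\sqrt L$.

\section{Consequences for tuning}
\label{sec:tuning}

We now specialize to proposals that travel a distance of order one, first for a single target and then for products.

\subsection{Fixed integration time}

\begin{corollary}[Sharp step-size scale]\label{cor:fixedT}
Assume $\gamma<1/(2\nu+3)$. Let $T>0$, $h\to0$, and $L=\lceil T/h\rceil$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item If $h(ab)^{2N}\to\infty$, then $\bar\alpha_N\to0$.
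\item If $h\asymp(ab)^{-2N}$, then $\bar\alpha_N$ is bounded away from $0$ and $1$ for large $N$.
\item If $h$ lies in the nonempty range $(ab^2)^{-N/(\nu+2)}\ll h\ll(ab)^{-2N}$, then $\bar\alpha_N\to1$ and $z_L\to\Theta_T(z_0)$ in probability.
\end{enumerate}
For $\phi(t)=\cos2\pi t$ and $b\ge2.1$, the hypothesis holds whenever $1-\gamma>4/5$, that is, $a^5b^4<1$.
\end{corollary}

\begin{proof}
Here $\sigma_N^2\sim s^2Th(ab)^{2N}$, and $L^\nu/K\to0$ means $h\gg(ab^2)^{-N/(\nu+2)}$. The hypothesis is equivalent to $(ab)^{2(\nu+2)}<ab^2$. So the last condition holds in all three cases. Apply Theorem~\ref{thm:main} along subsequences on which $\sigma_N$ converges.
\end{proof}

Thus, among vanishing step sizes, order $(ab)^{2N}$ gradient evaluations per trajectory are necessary and sufficient for a nonvanishing acceptance rate. The four natural scales are strictly ordered:
$$
\underbrace{b^{-N}}_{\text{finest wavelength}}\ll\underbrace{(ab^2)^{-N/2}}_{\text{linear stability}}\ll\underbrace{(ab)^{-2N}}_{\text{acceptance}}\ll\underbrace{(ab)^{-N}}_{\text{half-kick consistency}} .
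$$
For example, take the cosine profile with $a=0.38$ and $b=3$. These scales are approximately $3^{-N}$, $1.85^{-N}$, $1.30^{-N}$, and $1.14^{-N}$. With $h=1.2^{-N}$ the half-kicks are consistent, yet the acceptance rate tends to zero. With $h=1.4^{-N}$ linear stability fails by an exponential factor, yet the proposal converges to the exact rough flow and the acceptance rate tends to one.

\subsection{Product targets}

Let $\bar\alpha_{N,d}$ be the stationary acceptance rate for the potential $\sum_{i=1}^dU_N(x^{(i)})$ on $\R^d$.

\begin{corollary}[The acceptance rate $0.234$]\label{cor:234}
Assume $\gamma<1/(2\nu+3)$. Fix $T,u>0$, and take
$$
h=\frac{u^2}{s^2\,T\,d\,(ab)^{2N}},\qquad L=\lceil T/h\rceil .
$$
With $\xi$ standard normal,
$$
\lim_{d\to\infty}\limsup_{N\to\infty}\bigl|\bar\alpha_{N,d}-\mathbb P(|\xi|>u/2)\bigr|=0 .
$$
In this limit, the number of accepted trajectories per gradient evaluation is largest at $u\approx2.38$, where the acceptance rate is approximately $0.234$.
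\end{corollary}

\begin{proof}
The coordinates evolve independently, each with $\sigma=u/\sqrt d$. For each $d$, choose a subsequence that realizes the upper limit and along which the paths converge. The total energy error then converges in law to
$$
\frac u{\sqrt d}\sum_{i=1}^dI_i+\frac{u^2}2,
$$
where the $I_i$ are independent copies of $\int_0^1P^{(d)}\,dB$, and $P^{(d)}$ is the limiting momentum in \eqref{eq:sde}. By \eqref{eq:moment}, they are centered and have uniformly bounded fourth moments.

Choose $N=N_d$ far enough along the $d$th subsequence. The resulting diagonal sequence satisfies \eqref{eq:regime} with $\sigma=0$. Theorem~\ref{thm:main}(i) shows that $P_t^{(d)}$ converges in law to a standard normal variable for each $t$. With \eqref{eq:moment}, this gives $\E I_1^2\to1$. By Lyapunov's theorem, the energy error tends in law to $u\xi+u^2/2$, and $\E[1\wedge e^{-u\xi-u^2/2}]=\mathbb P(|\xi|>u/2)$.

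Finally, $\bar\alpha_{N,d}/L$ is asymptotically proportional to $u^2\,\mathbb P(|\xi|>u/2)$. This is the function maximized in \cite{RGG}.
\end{proof}

The efficiency criterion is the one that yields $0.651$ in \cite{Beskos}. The change comes from the variance of the energy error, which is proportional to $h$ here and to $h^4$ for resolved smooth potentials.

\subsection{Interpretation and limitations}

The condition $L^\nu=o(K)$ keeps most orbits out of the critical set $\Ccal$, where the map need not expand. It is the source of the restriction on $\gamma$ in Corollary~\ref{cor:fixedT}, and we do not claim that $4/5$ is optimal. In particular, the parameters $a=0.8$, $b=1.4$ of the experiments in \cite{DY} are covered by Theorem~\ref{thm:main}, but their fixed-time threshold is not determined here.

Some restriction is necessary. Apply the trapezoidal bound in \eqref{eq:trap} to all the modes. On bounded sets of initial states, this gives an energy error $O(h+h^2(ab^3)^N)$ at fixed $T$, provided that this quantity is small. So steps $h\ll(ab^3)^{-N/2}$ are accepted. For H\"older exponents below $1/3$, these include steps much larger than $(ab)^{-2N}$.

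When $T>0$ and $0<\sigma<\infty$, we have not proved that the limit point in Theorem~\ref{thm:main}(ii) is unique; no statement above needs this. The results concern one proposal from stationarity and give no mixing-time bound. In Corollary~\ref{cor:234}, the order of the limits matters.

\section{Conclusion}
\label{sec:conclusion}

Exact-gradient HMC can have a refinement limit on Weierstrass targets even when the force diverges and the integrator is linearly unstable. The instability randomizes the phases of the finest modes, and their kicks in turn average out the intermediate ones. What remains is a diffusion of the energy, of strength $s\,h\sqrt L\,(ab)^N$. For sufficiently large H\"older exponents this fixes the step size at $(ab)^{-2N}$, and on high-dimensional products it replaces the usual HMC tuning rule by that of random-walk Metropolis.

\appendix

\section{Nondegeneracy of the normalized force}
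\label{app:nu}

\begin{proof}[Proof of Lemma~\ref{lem:nu}]
The relation $g_\infty(y)-b^{-\gamma}g_\infty(y/b)=\kappa\phi'(y)$ shows that $g_\infty$ is nonconstant. A nonzero uniformly almost periodic function has positive mean square, so $s>0$.

The series for $g_\infty$ defines an entire function that is bounded on horizontal strips. If \eqref{eq:nu} failed for every $\nu$, there would be real numbers $t_n$ with $g_\infty^{(i)}(t_n)\to0$ for each $i\ge1$. By almost periodicity, a subsequence of the translates $g_\infty(\cdot+t_n)$ converges uniformly on $\R$. By Montel's theorem, we may assume that it also converges locally uniformly on $\mathbb C$. All derivatives of the limit vanish at zero, so the limit is constant. But it has the same oscillation on $\R$ as $g_\infty$, a contradiction.

All derivatives of $g_N$ are bounded and converge uniformly. By \eqref{eq:nu}, there is thus $t_0\in(0,1)$ such that, for large $N$, each unit interval splits into a bounded number of subintervals with the following property: on each, $|g_N^{(i)}|\ge2t_0$ for some $1\le i\le\nu+1$. If $i=1$, the subinterval does not meet $\{|g_N'|\le t_0\}$. If $i\ge2$, Rolle's theorem gives the counting bound there. The measure bound follows from the sublevel estimate: if $|u^{(k)}|\ge1$ on an interval, then $|\{|u|\le t\}|\le C_kt^{1/k}$ on it \cite{CCW}. For the integral, substitute $v=|g_N'|$ on $\{t<|g_N'|\le t_0\}$ and use the counting bound. This part is at most $C\int_t^{t_0}v^{-2}dv$, and the integrand is bounded elsewhere.

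For the cosine profile, the formula for $s^2$ follows from the orthogonality of distinct frequencies. Separating the term $k=0$ gives
$$
\frac{|g_\infty'(y)|}{4\pi^2|\kappa|}\ge|\cos2\pi y|-\frac1{ab^2-1},\qquad
\frac{|g_\infty''(y)|}{8\pi^3|\kappa|}\ge|\sin2\pi y|-\frac1{ab^3-1}.
$$
So $\nu=1$ is admissible if $(ab^2-1)^{-2}+(ab^3-1)^{-2}<1$. Since $ab>1$, this holds for $b\ge2.1$.
\end{proof}

\end{document}
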